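# Epistemic Protocol Synthesis with Common Knowledge: a Dichotomy over Varieties of Action Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic planning and epistemic protocol synthesis are decidable for propositional event models when the goal does not mention common knowledge. We study goals that do, according to the monoid of partial maps that the events induce on valuations. Let $\mathbf V$ be a variety of finite monoids, and assume at least two agents. Both problems are decidable for propositional event models with monoid in $\mathbf V$ if and only if all monoids of $\mathbf V$ are commutative or all are completely regular. In the completely regular case, and for a wider class of models that contains all delete-free ones, common knowledge coincides with a computable finite level of mutual knowledge. This level depends neither on time nor on the formula. In each undecidable variety, planning is already undecidable for one fixed model with eight events and the goal "$p$ is common knowledge".

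## 1 Introduction

Epistemic planning asks for a sequence of events, described in Dynamic Epistemic Logic (DEL), that brings a group of agents to a prescribed state of knowledge [5, 16]. It is undecidable even with preconditions of modal depth one and no postconditions [1], but it is decidable for propositional events [22]; see [6] for a survey. Aucher, Maubert and Pinchinat [2] explained the positive result by showing that a propositional event model generates a regular structure. They deduced that protocols can be synthesized from epistemic temporal specifications, and the method was later extended to chain-monadic second-order logic [9].

The method stops short of *common knowledge*, the state of knowledge that simultaneous coordination requires. Common knowledge is a transitive closure, and regular relations are not closed under this operation. Indeed, common knowledge with synchronous perfect recall is undecidable in general finite-state systems [17, 18], where the closure can define arbitrary context-sensitive languages [4]. One remedy is to restrict what agents observe, for instance by requiring that the state recurrently become common knowledge [3].

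Here we leave the observations and the initial model unrestricted, and ask which *dynamics* allow the method of [2] to handle common knowledge. We measure the dynamics by the transition monoid of the automaton on valuations constructed in [2]. Our main result, Theorem 5, answers the question for every variety of finite monoids. There are three cases.

- If all monoids are completely regular, common knowledge collapses to a finite level of mutual knowledge, and protocol synthesis is decidable.
- If all are commutative but some is not completely regular, the collapse fails. The common knowledge relation is still effectively regular, and synthesis is decidable.
- Otherwise the relation need not be regular, and even planning is undecidable.

The main technical step is the collapse (Theorem 1). Such a collapse is classical for systems with finitely many states [12]. Our structures are infinite, and we prove that distances between connected histories are nevertheless bounded, uniformly in time. The proof applies to all models that we call *replayable*, among them all delete-free propositional models, even with conditional effects. The commutative case is an application of the sequential flow theorem of Colcombet, Fijalkow and Ohlmann [8]. As in [2], knowledge is always evaluated among all executable histories, not only those of the synthesized protocol.

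## 2 DEL models and action monoids

Let $Ag$ be a finite set of agents containing $1$ and $2$. The set $AP$ of propositions is finite and is part of the input.

**Definition 1.** An *epistemic model* $\mathcal M$ consists of a finite set $W$ of worlds, a relation $R_i\subseteq W\times W$ for each agent $i$, and a valuation $\nu_w\subseteq AP$ for each world $w$. A *propositional event model* $\mathcal E$ consists of a finite set $E$ of events, a relation $R_i\subseteq E\times E$ for each agent $i$, and propositional formulas $\mathrm{pre}(e)$ and $\mathrm{post}(e)(p)$ for $e\in E$ and $p\in AP$.

All event models below are propositional. The relations $R_i$ are arbitrary unless stated otherwise.

An event $e$ acts partially on valuations. The valuation $\nu\cdot e$ is defined when $\nu\models\mathrm{pre}(e)$, and it then equals $\{p\mid \nu\models\mathrm{post}(e)(p)\}$. Composing from left to right, each word $u\in E^*$ gives a partial map $\mu(u):\nu\mapsto\nu\cdot u$.

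**Definition 2.** The *action monoid* of $\mathcal E$ is the finite monoid $\mathrm{Mon}(\mathcal E)=\mu(E^*)$.

A *variety* of finite monoids, also called a pseudovariety, is a class closed under submonoids, quotients and finite products. We write $\mathbf{Com}$ for the variety of commutative monoids. We write $\mathbf{CR}$ for that of *completely regular* monoids, which are those satisfying $x^{k+1}=x$ identically for some $k\ge1$. It contains all finite groups and all finite idempotent monoids. Event models without postconditions, studied in [7, 16], have their monoids in both varieties.

Two small monoids serve as obstructions. The first is $N=\{1,a,0\}$ with $aa=0$. It describes an action that can occur only once. The second is $S=\{1,a,b,ab,0\}$ with $aa=bb=ba=0$. It describes two such actions that can occur in only one order. Note that $S$ is neither commutative nor completely regular.

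The next lemma is known [13, Corollary 2.6 and Lemma 2.14]. We include a proof for finite monoids.

**Lemma 1.** *If a variety $\mathbf V$ is not contained in $\mathbf{CR}$, then $N\in\mathbf V$. If it is contained in neither $\mathbf{CR}$ nor $\mathbf{Com}$, then $S\in\mathbf V$.*

*Proof.* We start with the second claim. Taking a product, we find $A\in\mathbf V$ that is neither commutative nor completely regular. In particular $A$ satisfies no identity $x=x^n$ with $n\neq1$. Let $\theta:\{a,b\}^*\to A^{A\times A}$ send $a$ and $b$ to the two projections. Then $\theta(t)=\theta(t')$ exactly when $t=t'$ is an identity of $A$.

Suppose $\theta(t)=\theta(ab)$. Substituting $1$ for either letter shows that $t$ contains each letter exactly once. Since $A$ is not commutative, $t=ab$. It follows that every factor of $ab$ is alone in its $\theta$-class. The natural morphism from $\{a,b\}^*$ onto $S$ sends all other words to $0$, so it factors through $\theta$. Hence $S\in\mathbf V$.

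For the first claim, use the same argument with $\theta:a^*\to A^A$ and the word $a$. ∎

## 3 Forests, protocols and common knowledge

For a world $w$, let $L_w=\{u\in E^*\mid \nu_w\cdot u\text{ is defined}\}$. This language is prefix-closed, and membership of $u$ in it depends only on $\mu(u)$. Iterating the update product of DEL gives the following structure.

**Definition 3.** The nodes of the forest $\mathcal{ME}^*$ are the *histories* $wu$ with $w\in W$ and $u\in L_w$, ordered by prefix. The valuation of $wu$ is $\nu_w\cdot u$. Two histories of equal length satisfy $we_1\dots e_n\leadsto_i w'e'_1\dots e'_n$ if $wR_iw'$ and $e_jR_ie'_j$ for all $j$. Histories of different lengths are unrelated.

For a nonempty group $G\subseteq Ag$, let $\leadsto_G$ be the union of the $\leadsto_i$ with $i\in G$. We write $\leadsto_G^m$ for its $m$-th power, $\leadsto_G^{\le m}$ for the union of its powers from $1$ to $m$, and $\leadsto_G^+$ for its transitive closure.

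For words $u,u'$ of equal length, $u\otimes u'$ is the word of pairs of corresponding letters. A length-preserving relation on histories is *regular* if, for all $w,w'$, the words $u\otimes u'$ such that $wu$ is related to $w'u'$ form a regular language. Regular relations are effectively closed under union and composition, and their equality is decidable. The set of histories, the truth sets of propositions and the relations $\leadsto_i$ are effectively regular [2].

Our specifications are those of $\mathrm{CTL}^*\mathrm K_n$ extended with common knowledge:

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf A\psi\mid K_i\varphi\mid C_G\varphi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid \mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$

A *protocol* rooted in $w$ is a nonempty set of histories starting with $w$ that is closed under nonempty prefixes. Formulas are evaluated at a node $h$ of a protocol $P$. The temporal operators have their usual meaning on the maximal branches of $P$. Writing $U_{h'}$ for the whole tree of $\mathcal{ME}^*$ that contains $h'$, we set

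$$P,h\models C_G\varphi\quad\text{if}\quad U_{h'},h'\models\varphi\ \text{ for all }h'\text{ with }h\leadsto_G^+h'.$$

The clause for $K_i$ is the same with $\leadsto_i$. The truth of these formulas thus does not depend on $P$. All our proofs remain valid if protocols are required to have no leaves.

*Mutual knowledge up to level $m$*, written $K_G^{\le m}\varphi$, is the conjunction of the formulas $K_{i_1}\cdots K_{i_j}\varphi$ with $1\le j\le m$ and $i_1,\dots,i_j\in G$.

The next two sections give two conditions under which $\leadsto_G^+$ is effectively regular.

## 4 Replayable models and finite levels of knowledge

Let $\mathrm{alph}(x)$ be the set of letters that occur in a word $x$.

**Definition 4.** The pair $(\mathcal M,\mathcal E)$ is *replayable* if there is $k\geq1$ such that, for every world $w$ and all $y,x,z,y'\in E^*$ with $\mathrm{alph}(z)\subseteq\mathrm{alph}(x)$,
$$yxy'\in L_w\ \Longrightarrow\ y\,(xz)^kx\,y'\in L_w .$$

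This condition does not involve the accessibility relations.

Call a proposition $p$ *static* if $\mathrm{post}(e)(p)=p$ for every $e$. Call a formula *positive* if it is built with $\wedge$ and $\vee$ from $\top$, $\bot$, propositions and negated static propositions. An event model is *delete-free* if its preconditions are positive and each $\mathrm{post}(e)(p)$ is either $p$ or $p\vee\chi$ with $\chi$ positive. A typical example is a group of agents who relay, over lossy channels, facts that they have already received.

**Proposition 1.** *If $\mathrm{Mon}(\mathcal E)$ is completely regular, or if $\mathcal E$ is delete-free, then $(\mathcal M,\mathcal E)$ is replayable for every $\mathcal M$.*

*Proof.* Suppose that $\mathrm{Mon}(\mathcal E)$ satisfies $t^{k+1}=t$, and compute in this monoid. If $t=\ell er$, then
$$t=\ell(er)^{k+1}=te\cdot r(er)^{k-1}.$$
So appending to a word one of its own letters can be undone by a multiplication on the right. Applying this to the successive letters of $z$ gives an element $s$ with $x=xzs$. Therefore $(xz)^kx=(xz)^{k+1}s=xzs=x$, and the pair is replayable.

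Now suppose that $\mathcal E$ is delete-free. Write $\nu\le\nu'$ if $\nu\subseteq\nu'$ and the two valuations agree on static propositions. Events only increase valuations. Moreover, if $\nu\le\nu'$ and $\nu\cdot u$ is defined, then $\nu'\cdot u$ is defined and $\nu\cdot u\le\nu'\cdot u$.

Let $yxy'\in L_w$ and $\nu=\nu_w\cdot yx$. Each letter of $x$ was executed at a valuation below $\nu$, so it is executable at every valuation above $\nu$. Hence $\nu\cdot zx$ is defined and lies above $\nu$, and $y'$ is executable from it. Thus $k=1$ works. ∎

We shall bound distances in $\mathcal{ME}^*$ by means of a well quasi-order (wqo), that is, a quasi-order without bad sequences. An infinite sequence $q_0,q_1,\dots$ is *bad* if there are no $i<j$ with $q_i\le q_j$. We use the following standard facts.

- In a wqo, every infinite sequence has an infinite nondecreasing subsequence.
- In a wqo, descending chains of downward-closed sets stabilize, and so do ascending chains of upward-closed sets.
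- Finite products of wqos are wqos. Hence, for a quasi-order on words that is compatible with concatenation, finite unions and concatenations of well quasi-ordered languages are well quasi-ordered.

Proving regularity through a wqo goes back to [11], and Kunc [14] obtained such orders from finite semigroups. Factorization forests have been combined with wqos in work on graph classes, for instance [10]. Our first lemma is a variant of Higman's lemma, and its proof adapts a classical induction for that lemma.

Let $(Q,\le)$ be a wqo and let $K\ge1$. A nonempty sequence over $Q$ *inflates* $q$ if its first and last entries are $\ge q$ and, in addition, it either has length one or has at least $K$ entries $\ge q$. Write $q_1\dots q_r\sqsubseteq\beta$ if $\beta=\beta_1\dots\beta_r$, where each $\beta_j$ inflates $q_j$.

This relation is reflexive and compatible with concatenation. It is also transitive, because if $\beta$ inflates $q$ and $\beta\sqsubseteq\gamma$, then $\gamma$ inflates $q$.

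**Lemma 2.** *The relation $\sqsubseteq$ is a wqo on $Q^+$.*

*Proof.* For a downward-closed set $D\subseteq Q\times Q$, let $T(D)$ be the set of nonempty sequences all of whose pairs of consecutive entries lie in $D$. We show by well-founded induction on $D$ that $T(D)$ is well quasi-ordered. The case $D=Q\times Q$ is the lemma.

Suppose that $\alpha_0,\alpha_1,\dots$ is bad in $T(D)$. Only finitely many terms have length one. Passing to a subsequence, we may assume that none has, and that the first entries and the last entries both form nondecreasing sequences.

Write $\alpha_0=q_1\dots q_r$, and let $\pi_j=(q_j,q_{j+1})$ for $j<r$. The set $D_j=\{\pi\in D\mid\pi\not\ge\pi_j\}$ is downward closed and strictly contained in $D$. So $T(D_j)$ is well quasi-ordered.

A *gap* of a sequence is a place between two consecutive entries. It *fits* $\pi_j$ if the pair around it is $\ge\pi_j$. Consider the list $\pi_{j_1},\dots,\pi_{j_\ell}$ made of $2K$ copies of $\pi_1$, then $2K$ copies of $\pi_2$, and so on up to $\pi_{r-1}$. Scan $\alpha_n$ from left to right. For each item of the list, choose the first gap that fits it and lies strictly after the previously chosen gap.

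If this search fails at the $t$-th item, the chosen gaps exhibit $\alpha_n$ as an element of $T(D_{j_1})\cdots T(D_{j_t})$. The union of these $\ell$ sets is well quasi-ordered, so it contains only finitely many terms of our bad sequence. The search therefore succeeds for some $n\ge1$.

Cut this $\alpha_n$ at the $K$-th gap of each group of $2K$ chosen gaps, obtaining pieces $\beta_1,\dots,\beta_r$. Each $\beta_j$ begins and ends with an entry $\ge q_j$. At the cuts this holds by the choice of gaps, and at the two ends of $\alpha_n$ it holds by the choice of subsequence.

For $j<r$, the left neighbours of the first $K$ gaps of group $j$ are $K$ entries of $\beta_j$ that are $\ge q_j$. For $j=r$, use the right neighbours of the last $K$ gaps of group $r-1$. Hence $\alpha_0\sqsubseteq\alpha_n$, a contradiction. ∎

**Lemma 3.** *Let $\Gamma$ be a finite alphabet, let $\eta$ be a morphism from $\Gamma^*$ to a finite monoid, and let $k\ge1$. Let $\preceq$ be a quasi-order on $\Gamma^*$ that is compatible with concatenation and satisfies*
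$$x\preceq xz_1xz_2\cdots xz_kx\quad\text{whenever}\quad\eta(x)=\eta(z_1)=\dots=\eta(z_k).\tag{1}$$
*Then $\preceq$ is a wqo.*

*Proof.* Define $X_0=\Gamma$ and
$$X_{d+1}=X_d\ \cup\ X_dX_d\ \cup\bigcup_{f\text{ idempotent}}\big(X_d\cap\eta^{-1}(f)\big)^+ .$$
Simon's factorization forest theorem [21] states that $X_d=\Gamma^+$ for some $d$. We show by induction that every $X_d$ is well quasi-ordered. The set $X_0$ is finite. For the inductive step, it suffices to treat the products of words from $Q=X_d\cap\eta^{-1}(f)$, where $f$ is idempotent.

Apply Lemma 2 to $(Q,\preceq)$ with $K=2k+1$. It is enough to show that concatenating the entries of a sequence is a monotone map from $(Q^+,\sqsubseteq)$ to $(\Gamma^*,\preceq)$. By compatibility, we need only show that if $\beta$ inflates $x\in Q$, then the concatenation of $\beta$ is $\succeq x$.

This is clear when $\beta$ has length one. Otherwise, at least $2k+1$ entries of $\beta$ are $\succeq x$, including the first and the last. Among these entries, select those of ranks $1,3,\dots,2k-1$, and the last one. No two selected entries are adjacent in $\beta$.

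The concatenation of $\beta$ is therefore $x_0z_1x_1\cdots z_kx_k$, where each $x_j\succeq x$ and each $z_j$ is a nonempty product of words of $Q$. As $f$ is idempotent, $\eta(z_j)=f=\eta(x)$. By (1) and compatibility,
$$x\preceq xz_1x\cdots z_kx\preceq x_0z_1x_1\cdots z_kx_k.\qquad ∎$$

**Theorem 1.** *Let $(\mathcal M,\mathcal E)$ be replayable and let $G$ be a group of agents. One can compute a number $m$ such that $\leadsto_G^+$ equals $\leadsto_G^{\le m}$ on all of $\mathcal{ME}^*$. In particular, $\leadsto_G^+$ is effectively regular, and $C_G\varphi$ is equivalent to $K_G^{\le m}\varphi$ for every formula $\varphi$ and at every history.*

*Proof.* Let $k$ be as in Definition 4 and let $\Gamma=E\times E$. For $m\geq1$ and worlds $w,w'$, put
$$Y^m_{w,w'}=\{u\otimes u'\mid wu\leadsto_G^m w'u'\}\subseteq\Gamma^* .$$
Define $x\preceq x'$ to mean that $yxy'\in Y^m_{w,w'}$ implies $yx'y'\in Y^m_{w,w'}$, for all $m,w,w'$ and all $y,y'\in\Gamma^*$. This is a quasi-order compatible with concatenation, and every $Y^m_{w,w'}$ is upward closed for it.

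The point of the proof is that (1) holds for a single morphism $\eta$, although chains of all lengths $m$ are involved. Extend each map $\lambda:\Gamma\to E$ to words letter by letter, and set
$$\eta(x)=\Big(\mathrm{alph}(x),\ \big(\mu(\lambda(x))\big)_{\lambda:\Gamma\to E}\Big).$$
With union in the first component, this is a morphism to a finite monoid.

Suppose that $\eta(x)=\eta(z_1)=\dots=\eta(z_k)$ and that $yxy'\in Y^m_{w,w'}$. Take a witnessing chain
$$h_0\leadsto_{i_1}h_1\leadsto_{i_2}\cdots\leadsto_{i_m}h_m,\qquad h_t=w_t\,y_t\,x_t\,y'_t ,$$
where $i_1,\dots,i_m\in G$, $|y_t|=|y|$ and $|x_t|=|x|$. Thus $w_0=w$, $w_m=w'$ and $x=x_0\otimes x_m$, and likewise for $y$ and $y'$.

For each $\gamma\in\mathrm{alph}(x)$, fix one position of $x$ that carries $\gamma$, and let $\lambda_t(\gamma)$ be the letter of $x_t$ at that position. Define $\lambda_t$ arbitrarily on the rest of $\Gamma$. For $\gamma\in\mathrm{alph}(x)$ we have:

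- (a) $\gamma=(\lambda_0(\gamma),\lambda_m(\gamma))$;
- (b) $\lambda_{t-1}(\gamma)\,R_{i_t}\,\lambda_t(\gamma)$ for $1\le t\le m$;
- (c) $\lambda_t(\gamma)\in\mathrm{alph}(x_t)$ for $0\le t\le m$.

These properties apply to all letters of the $z_j$, since $\mathrm{alph}(z_j)=\mathrm{alph}(x)$. Now put
$$h'_t=w_t\;y_t\;x_t\,\lambda_t(z_1)\,x_t\,\lambda_t(z_2)\cdots x_t\,\lambda_t(z_k)\,x_t\;y'_t .$$

By the definition of $\eta$, the words $\lambda_t(z_1),\dots,\lambda_t(z_k)$ have the same image under $\mu$. So the event sequence of $h'_t$ has the same image as $y_t(x_t\lambda_t(z_1))^kx_ty'_t$. The latter belongs to $L_{w_t}$, by (c) and replayability. Hence $h'_t$ is a history.

By (b), $h'_{t-1}\leadsto_{i_t}h'_t$ for each $t$. By (a), the two ends of this new chain show that $y\,xz_1x\cdots z_kx\,y'\in Y^m_{w,w'}$. This proves (1).

By Lemma 3, $\preceq$ is a wqo. For each pair $w,w'$, the ascending chain of upward-closed sets $Y^1_{w,w'}\cup\dots\cup Y^m_{w,w'}$ therefore stabilizes. There are finitely many pairs, so $\leadsto_G^+$ equals $\leadsto_G^{\le m}$ for some $m$.

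To find such an $m$, compute automata for $\leadsto_G^{\le1},\leadsto_G^{\le2},\dots$ until two consecutive relations coincide. We have just shown that this happens. The relation then obtained is closed under composition with $\leadsto_G$, so it is $\leadsto_G^+$. ∎

## 5 Commutative models and regular structures

One action that cannot be repeated is enough to destroy the collapse.

**Example 1.** Agent 1 sends bits to agent 2 over a channel that makes at most one error. There is one world $w$, related to itself for both agents, where the propositions $err$ and $p$ are false. The events are the pairs $(s,t)\in\{0,1\}^2$, read as "$s$ is sent and $t$ is received". Two events are related for agent $i\in\{1,2\}$ when they have the same $i$-th component. Events with $s\ne t$ require $\neg err$ and make $err$ true. Events with $s=0$ make $p$ true.

The action monoid is a quotient of a submonoid of $N\times\{1,0\}$. It therefore belongs to every variety that contains $N$.

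Let $G=\{1,2\}$. From $w(0,0)^n$ one reaches $w(1,1)^n$ along $\leadsto_G$ by changing each position in turn to $(0,1)$ and then to $(1,1)$. So $C_Gp$ fails at $w(0,0)^n$. But one step of $\leadsto_G$ changes at most two of the bits sent, so $K_G^{\le m}p$ holds there as soon as $n>2m$.

In this example the order of events does not affect their executability. This property suffices for regularity.

**Definition 5.** The pair $(\mathcal M,\mathcal E)$ is *commutative* if every $L_w$ is closed under permutation of letters.

This holds whenever $\mathrm{Mon}(\mathcal E)$ is commutative.

We recall the result that we need. Let $Q$ be a finite set of places. A *configuration* is a vector in $\mathbb N^Q$, seen as a distribution of tokens. A *flow* $f\in\mathbb N^{Q\times Q}$ leads from the configuration $q\mapsto\sum_{q'}f(q,q')$ to the configuration $q'\mapsto\sum_q f(q,q')$. An *ideal* is the set of vectors of natural numbers below a given vector with entries in $\mathbb N\cup\{\omega\}$.

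**Sequential flow theorem** ([8, Sections 3 and 6]). *Let $\Phi$ be a set of flows and $F$ a set of configurations, both given as finite unions of ideals. Let $\mathrm{Pre}^*(\Phi,F)$ be the set of configurations from which a finite, possibly empty, sequence of flows in $\Phi$ leads into $F$. Then $\mathrm{Pre}^*(\Phi,F)$ can be computed as a finite union of ideals.*

**Theorem 2.** *If $(\mathcal M,\mathcal E)$ is commutative, then $\leadsto_G^+$ is effectively regular for every group $G$.*

*Proof.* Let $D_w\subseteq\mathbb N^E$ be the set of letter counts of words in $L_w$. A word is in $L_w$ exactly when its letter count is in $D_w$. As $L_w$ is closed under permutations and prefixes, $D_w$ is downward closed.

Let $B=2^{|AP|}+1$. Membership in $D_w$ is unchanged when all entries are truncated at $B$. Indeed, suppose that $c\in D_w$ and $c(e)\ge B$, and execute all occurrences of $e$ first. Some valuation repeats during this execution, so $c(e)$ can be made arbitrarily large without leaving $D_w$.

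Take the places $Q=W\uplus(E\times E)$. A token on $W$ records the current world. A token on $(e,d)$ stands for a position of the history that currently carries $e$ and must finally carry $d$. For $i\in G$ and worlds $v\,R_i\,v'$, let $\Phi_{i,v,v'}$ be the set of flows $f$ such that:

- $f(v,v')\le1$;
- every other nonzero entry is at a pair $((e,d),(e',d))$ with $eR_ie'$;
- counting the tokens on $E\times E$ by their first component gives a vector of $D_v$ before the flow, and a vector of $D_{v'}$ after it.

Let $\Phi$ be the union of these sets. It is downward closed and decidable, and membership in it is unchanged by truncation at $B$. So it is the union of the ideals obtained from its members with entries at most $B$ by replacing $B$ with $\omega$. Let $F_{w'}$ be the ideal that allows at most one token on $w'$, any number on the places $(d,d)$, and none elsewhere.

For histories $wu$ and $w'u'$ of equal length, let $c(w,u,u')$ be the configuration with one token on $w$ and one token for each letter of $u\otimes u'$. We claim that $w'u'$ is reachable from $wu$ in zero or more steps of $\leadsto_G$ if and only if
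$$c(w,u,u')\in\mathrm{Pre}^*(\Phi,F_{w'}).\tag{2}$$

A chain of histories gives a sequence of flows directly. Conversely, let $vx$ be a history with $|x|=|u'|$, and consider a flow of $\Phi$ that starts from $c(v,x,u')$. It must move the token on $v$, so it lies in some $\Phi_{i,v,v'}$. Distribute the positions of $x\otimes u'$ according to the entries of the flow. This produces a word $x'$, related to $x$ letter by letter by $R_i$, such that the flow leads to $c(v',x',u')$.

The letter count of $x'$ is in $D_{v'}$. So $v'x'$ is a history and $vx\leadsto_iv'x'$. Finally, $c(v,x,u')\in F_{w'}$ means that $vx=w'u'$. The claim follows by induction on the number of flows.

By the sequential flow theorem, (2) is a computable finite disjunction of conjunctions of upper bounds on the letter counts of $u\otimes u'$. This is a regular condition. Restricting it to pairs of histories and composing with $\leadsto_G$ gives an automaton for $\leadsto_G^+$. ∎

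## 6 Epistemic protocol synthesis with common knowledge

We consider the two problems of [2], with common knowledge allowed in the goal.

**Definition 6.** Both problems take as input an epistemic model $\mathcal M$, a world $w$, a propositional event model $\mathcal E$ and a state formula $\varphi$.

- In *epistemic planning*, $\varphi$ has no temporal operators, and a set $E'\subseteq E$ is also given. The question is whether there is a *plan*, that is, a word $u\in L_w\cap E'^*$ such that $\varphi$ holds at $wu$.
- In *epistemic protocol synthesis*, the question is whether some protocol $P$ rooted in $w$ satisfies $P,w\models\varphi$.

**Theorem 3.** *Both problems are decidable when $(\mathcal M,\mathcal E)$ is replayable or commutative, and in particular when $\mathcal E$ is delete-free. In these cases one can compute a finite automaton for the set of all plans. One can also compute a finite automaton for a solution protocol whenever one exists.*

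*Proof.* By Theorems 1 and 2, all relations $\leadsto_G^+$ are effectively regular. We use two consequences of Rabin's theorem [20] for monadic second-order (MSO) formulas with regular parameters over the full tree $(W\cup E)^*$. First, the set of nodes defined by such a formula is effectively regular. Second, one can decide whether such a formula is satisfied by some set of nodes, and if so compute a regular witness.

We show by induction that $[\varphi]=\{h\mid U_h,h\models\varphi\}$ is effectively regular for every state formula $\varphi$. The set $[K_i\chi]$, or $[C_G\chi]$, is the complement, among histories, of the preimage of $[\neg\chi]$ under a regular relation. For any other formula, replace its maximal subformulas of these two forms by their truth sets, which do not depend on the protocol. What remains is a $\mathrm{CTL}^*$ formula over regular predicates. Thus "$P,h\models\varphi$" is an MSO property of $P$ and $h$, and taking $P=U_h$ completes the induction.

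The plans are the words $u\in E'^*$ with $wu\in[\varphi]$, and they form an effectively regular language. Being a protocol rooted in $w$ that satisfies $\varphi$ is an MSO property of $P$, which settles synthesis. ∎

For the lower bound, we let a history encode one step of a machine, with each agent observing one of the two configurations. This idea underlies the earlier undecidability results [4, 17], where the system is an unrestricted finite automaton. Here the only dynamics available are those of $S$. We also use the familiar fact that, for a deterministic machine, undirected connectivity to a terminal configuration amounts to reachability [15]. We write $C$ for $C_{\{1,2\}}$.

**Theorem 4.** *There is a propositional event model $\mathcal E_0$ with eight events, whose action monoid embeds in a finite power of $S$, such that:*

1. *given $(\mathcal M,w)$, it is undecidable whether some history starting with $w$ satisfies $Cp$;*
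2. *for some $\mathcal M$, the relation $\leadsto_{\{1,2\}}^+$ is not regular.*

*All accessibility relations can be taken to be equivalence relations.*

*Proof.* **The event model.** The events are a marker $\#$ and the pairs $(s,t)\in\{0,1,2\}^2$ other than $(1,2)$ and $(2,1)$. For $i\in\{1,2\}$, two pairs are $R_i$-related when they have the same $i$-th component, and $\#$ is related only to itself. Any further agents have identity relations, on events and on worlds.

A *mode* is a map $g:E\to\{1,a,b,0\}$. A valuation encodes a mode $g$, a *stage* in $\{0,1,2,3\}$ and the truth value of $p$. This takes $16+2+1$ propositions. No event changes the mode. An event $e$ acts according to its *type* $g(e)$:

- type $1$ is always executable and changes nothing;
- type $a$ requires stage $0$ and moves to stage $1$;
- type $b$ requires stage $1$, moves to stage $2$ and flips $p$;
- type $0$ is never executable.

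Like every partial map on valuations, this action can be described by propositional pre- and postconditions. For a fixed mode, the four partial maps above generate a copy of $S$. So $\mathrm{Mon}(\mathcal E_0)$ embeds in a product of copies of $S$, one for each mode.

**The machines.** It is undecidable whether the counters of a deterministic two-counter machine, started from zero, remain bounded. Otherwise we could decide halting, contrary to [19]: an unbounded run does not halt, and a bounded run can be simulated until it halts or repeats a configuration.

Take such a machine, with initial state $q_\iota$. We run it with $n$ tokens kept in three boxes. Boxes $1$ and $2$ are the counters, and box $0$ is a reserve. Add a new overflow state $q_\bot$ with no outgoing transition, and translate the instructions as follows.

- An increment of counter $j$ from $q$ to $q'$ becomes the transitions $(q,\mathrm{move}(0,j),q')$ and $(q,\mathrm{empty}(0),q_\bot)$.
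- An instruction at $q$ that goes to $q'$ if counter $j$ is zero, and otherwise decrements it and goes to $q''$, becomes $(q,\mathrm{empty}(j),q')$ and $(q,\mathrm{move}(j,0),q'')$.

A configuration is a pair $(q,u)$ with $u\in\{0,1,2\}^n$. The operation $\mathrm{move}(s,t)$ replaces one occurrence of $s$ by $t$. The operation $\mathrm{empty}(s)$ checks that $s$ does not occur. The state and the numbers of tokens in the boxes evolve deterministically. From $(q_\iota,0^n)$, the state $q_\bot$ is reached exactly when the sum of the counters exceeds $n$ at some point of the original run.

**The epistemic model.** There are two special worlds $w_\iota$ and $w_\dagger$, and two worlds $\tau^-$ and $\tau^+$ for each transition $\tau$. Each world $w$ has a pair of *views* $(o_1(w),o_2(w))$, and $wR_iw'$ means $o_i(w)=o_i(w')$. In the table, $\tau$ leads from $q$ to $q'$, the symbols $*$ and $\dagger$ are new, and unlisted events have type $0$.

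| World | Views | Type $1$ | Type $a$ | Type $b$ | Stage | $p$ |
|---|---|---|---|---|---|---|
| $w_\iota$ | $(q_\iota,*)$ | $(0,0)$ | none | $\#$ | 1 | false |
| $w_\dagger$ | $(\dagger,*)$ | $(0,0)$ | $\#$ | $(1,0)$ | 0 | true |
| $\tau^-$, for $\mathrm{move}(s,t)$ | $(q,\tau)$ | all $(r,r)$ | $(s,t)$ | $\#$ | 0 | false |
| $\tau^-$, for $\mathrm{empty}(s)$ | $(q,\tau)$ | $(r,r)$ with $r\ne s$ | none | $\#$ | 1 | false |
| $\tau^+$ | $(q',\tau)$ | all $(r,r)$ | none | $\#$ | 1 | true iff $q'=q_\bot$ |

Consider the histories that start with $w_\iota$. At $w_\iota(0,0)^n$ the proposition $p$ is false, and so is $Cp$. For $j\ge1$ we have
$$w_\iota(0,0)^n\#(0,0)^j\ \leadsto_2\ w_\dagger(0,0)^n\#(1,0)(0,0)^{j-1},$$
and $p$ is false at the right-hand history. So $Cp$ can hold only at the histories $h_n=w_\iota(0,0)^n\#$.

**Correctness.** Both agents recognize $\#$. Every history connected to $h_n$ therefore has the form $w(u\otimes u')\#$ with $u,u'\in\{0,1,2\}^n$. Regard such a history as an edge between the vertices $(o_1(w),u)$ and $(o_2(w),u')$ of a bipartite multigraph. Two histories are related by $\leadsto_i$ exactly when they share their $i$-th endpoint. By the table, the edges are the following.

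- The worlds $w_\iota$ and $w_\dagger$ give one edge each. These form a path through $(q_\iota,0^n)$, $(*,0^n)$ and $(\dagger,0^n)$.
- The world $\tau^-$ gives an edge between $(q,u)$ and $(\tau,u')$ exactly when $\tau$ leads from $(q,u)$ to $(q',u')$. For a move, this is because $\#$ is executable only after exactly one event of type $a$.
- The world $\tau^+$ gives an edge between $(q',u')$ and $(\tau,u')$ for every $u'$.

Among these edges, $p$ is false exactly at those of the worlds $\tau^+$ with $q'=q_\bot$.

Call a configuration *doomed* if its run reaches $q_\bot$. This depends only on its state and its numbers of tokens. Give $(\tau,u')$ the status of $(q',u')$, and give $(*,0^n)$ and $(\dagger,0^n)$ the status of $(q_\iota,0^n)$. By determinism, and because $q_\bot$ has no outgoing transition, the two endpoints of every edge have the same status.

Hence, if $h_n$ is connected to an edge where $p$ is false, then $(q_\iota,0^n)$ is doomed. Conversely, a run from $(q_\iota,0^n)$ to $q_\bot$ gives a path to such an edge. So $Cp$ holds at $h_n$ exactly when the sum of the counters never exceeds $n$. Such an $n$ exists exactly when the counters are bounded. This proves the first item.

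For the second item, take a machine that decrements its two counters alternately, returning to $q_\iota$ after each round. Let it halt in a state $q_{=}$ exactly when the counters were initially equal. Let $\tau$ be the transition entering $q_\iota$, and let $\rho$ be the one entering $q_{=}$.

Apply the argument above with $q_=$ in place of $q_\bot$. For $u\in\{1,2\}^*$, it shows that $\tau^+(u\otimes u)\#$ is connected to a history starting with $\rho^+$ exactly when $u$ has as many $1$s as $2$s. This language is not regular, so neither is $\leadsto_{\{1,2\}}^+$. ∎

We can now give the classification. A *$\mathbf V$-model* is a propositional event model whose action monoid is in $\mathbf V$. A problem is decidable for $\mathbf V$-models if some algorithm solves all its instances that use a $\mathbf V$-model.

**Theorem 5.** *Assume at least two agents. For every variety $\mathbf V$ of finite monoids, the following are equivalent:*

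1. *$\mathbf V\subseteq\mathbf{CR}$ or $\mathbf V\subseteq\mathbf{Com}$;*
2. *$S\notin\mathbf V$;*
3. *the relations $\leadsto_G^+$ are regular for every epistemic model and every $\mathbf V$-model;*
4. *epistemic planning with common knowledge is decidable for $\mathbf V$-models;*
5. *epistemic protocol synthesis with common knowledge is decidable for $\mathbf V$-models.*

*Moreover, $\mathbf V\subseteq\mathbf{CR}$ if and only if, for every $\mathcal M$, every $\mathbf V$-model $\mathcal E$ and every group $G$, there is $m$ such that $C_G\varphi$ and $K_G^{\le m}\varphi$ are equivalent on $\mathcal{ME}^*$ for all $\varphi$.*

*Proof.* Items 1 and 2 are equivalent by Lemma 1, since $S$ belongs to neither $\mathbf{CR}$ nor $\mathbf{Com}$. Item 1 implies items 3, 4 and 5 by Proposition 1 and Theorems 1, 2 and 3.

If $S\in\mathbf V$, then $\mathcal E_0$ is a $\mathbf V$-model, so items 3 and 4 fail by Theorem 4. Item 5 fails too. Indeed, some protocol rooted in $w$ satisfies $\neg\mathsf A\neg(\top\,\mathsf U\,Cp)$ exactly when some history starting with $w$ satisfies $Cp$.

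For the last statement, if $\mathbf V\subseteq\mathbf{CR}$, apply Proposition 1 and Theorem 1. Otherwise $N\in\mathbf V$ by Lemma 1, and Example 1 provides a $\mathbf V$-model for which no $m$ works. ∎

## 7 Discussion

Over varieties of action monoids, the regular-structure method of [2] accommodates common knowledge exactly when any algorithm does. The monoid $N$ is the only obstruction to the collapse of common knowledge, and $S$ is the only obstruction to decidability. In particular the two decidable cases cannot be combined: a variety that contains $N$ and any noncommutative monoid is undecidable. For a given event model, one can compute the action monoid and check on which side the variety it generates lies.

Theorem 5 concerns whole varieties, and an undecidable variety may have decidable subclasses. For instance, take one event with effects $q:=q\vee p$ and $r:=r\vee q$, and another that makes $p$ true. Their monoid is neither commutative nor completely regular, yet they are delete-free, so Theorem 3 applies. A classification by ordered monoids would take such distinctions into account.

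We have not given complexity bounds. The level $m$ of Theorem 1 is computable, but the wqo argument provides no useful estimate of it. Determining its growth, first for delete-free models, would show how much common knowledge adds to the cost of protocol synthesis.
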